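# The Cost of Forecasting Federated Least-Squares Training under Server Dropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive federated learning chooses servers, local epochs and batch sizes by extrapolating a short pilot run to the loss of a long one. This paper determines how short such a pilot can be for least squares. We consider synchronous FedAvg with bounded, heterogeneous data in any dimension, any number of local steps, and a constant step size at most the inverse smoothness bound. We assume that the residuals have bounded fourth moments during training. Let $\rho$ be the factor by which the feature second-moment matrix of the retained servers must be scaled to dominate that of all servers. Fix a training configuration, let $\epsilon$ be small, and let $\rho/\epsilon$ be at most a small power of $R$. We prove that forecasting the expected global loss after $R$ rounds to within $\epsilon$ has minimax sample complexity

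$$\Theta\big(R\log(\rho/\epsilon)/\log R\big).$$

For fixed $\rho$ and $\epsilon$, a pilot of $N$ rounds therefore sees order $N\log N$ rounds ahead, and no method sees further in the worst case. The logarithmic gain disappears when $\rho$ is polynomial in $R$ or the moment condition is removed. The upper bound assumes neither Gaussian features nor a formula for the loss curve. It is attained by an explicit linear forecaster built from pairs of runs that share part of their data.

## 1 Introduction

Federated edge intelligence (FEI) systems train a shared model on edge servers that differ in both speed and data. When the model is needed by a deadline, the operator must decide beforehand which slow servers to drop, how many local steps to take, and which batch sizes to use. The duration of a round under each choice is easy to measure. The difficulty is to know what loss the choice will reach many rounds later.

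Xiao et al. [1], following Luo et al. [2], address this by sample-based pre-training. They train briefly and fit the constants of a convergence bound to the early losses. From the fitted curve they read off the training time and the error floor caused by dropping servers. This treats an upper bound as an equality, and it comes with no guarantee.

Two basic questions remain. Can the outcome of a long run be predicted from much less data than the run consumes, if no formula for the loss curve is assumed? And how much harder is the prediction when the dropped servers hold data that the others barely represent?

We answer both questions for synchronous FedAvg [3] on least squares, with bounded samples, a constant step size, and a fourth-moment condition on the residuals. The effect of dropping is governed by a *coverage ratio* $\rho\ge1$, which equals one when no server is dropped. Our contributions are as follows.

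1. **A Forecaster for Arbitrary Bounded Features:** A pilot of $O(N)$ rounds predicts the expected global loss at round $R\ge N$ with error $\rho N^{-\Omega(N/R)}$, up to a constant factor (Theorem 1). The bound does not depend on the dimension, the number of servers or the batch sizes. The features need not be Gaussian, independent across coordinates, or well conditioned.

2. **A Matching Lower Bound and the Price of Dropping:** For each fixed configuration, small $\epsilon$, and $\rho/\epsilon$ at most a small power of $R$, the optimal number of pilot samples is $\Theta(R\log(\rho/\epsilon)/\log R)$ (Theorems 2 and 3). The lower bound holds even if the forecaster sees all raw samples and has unlimited computation.

3. **Parameter Optimization with a Guarantee:** Under the same assumptions, a near-best configuration from a fixed finite list can be found for a deadline $\mathcal T$ in time $O(\mathcal T/\log\mathcal T)$ (Corollary 1).

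Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the forecaster, and Section 5 shows that it is optimal. Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Time-sensitive FL:** The works [1], [2] tune training parameters by fitting a convergence bound to pilot runs. A separate line studies the best worst-case training time over a problem class [4], [5]. Our question is different: we want the loss that a given algorithm will reach on the unknown instance at hand.

**Estimating the Unseen:** Take one server, one-hot features, labels equal to one, and single-sample steps of size one. Twice our loss is then the expected probability of the symbols not yet observed. Extrapolating such quantities goes back to Good and Toulmin [6], and logarithmic savings were found by Valiant and Valiant [7]. Orlitsky, Suresh and Wu [8] showed that $n$ samples predict the number of new symbols up to a horizon of order $n\log n$, and no further. Polyanskiy and Wu [9] found the exact error exponent by complex analysis.

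These estimators work symbol by symbol. General features have no such decomposition, because the updates do not commute. We show that the $n\log n$ horizon survives nevertheless, and we determine how it shrinks under dropping. Our lower bound adapts the analytic test functions of [9], [10].

**Estimating Learnability:** Kong and Valiant [11] estimate the best achievable regression error from a number of samples sublinear in the dimension. For unknown covariance, they assume that the features are a linear image of independent coordinates and that the label noise is independent. The preprint [12] predicts accuracy from products of pilot outcomes and studies the precision needed to extrapolate a bias curve. Parametric extrapolation from narrow pilots is examined in [13]. To our knowledge, the minimax cost of forecasting SGD or FedAvg with general bounded features was not known, with or without dropping.

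**Stochastic Gradient Methods on Least Squares:** Expanding the iterates by the number of noise factors is due to Aguech, Moulines and Priouret [14]. Recent last-iterate bounds appear in [15], which uses complex analysis, and in [16]. We bound each order of such an expansion in complex time, and we show that the orders can be measured separately.

## 3 System Model

### 3.1 FEI Model

There is a set $\mathcal K$ of edge servers with positive weights $p_k$ summing to one. Server $k$ draws independent samples $(a,y)\in\mathbb R^d\times\mathbb R$ from an unknown distribution $\mathcal D_k$. We always assume

$$\|a\|\le1,\qquad |y|\le1 .$$

With $\mathcal D=\sum_kp_k\mathcal D_k$, the global loss is $F(w)=\frac12\mathbb E_{\mathcal D}(a^\top w-y)^2$.

A *configuration* consists of the weights, a nonempty set $\mathcal M\subseteq\mathcal K$ of retained servers, a step size $0<\eta\le1$, a number $E\ge1$ of local steps, and batch sizes $n_k\ge1$. Put

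$$\pi_k=\frac{p_k}{\sum_{l\in\mathcal M}p_l},\qquad \mathcal D_{\mathcal M}=\sum_{k\in\mathcal M}\pi_k\mathcal D_k,\qquad h=\eta E,\qquad S=E\sum_{k\in\mathcal M}n_k .$$

Training starts from $w_0=0$. In each round, every retained server starts from the global model and takes $E$ steps

$$w\leftarrow w-\frac{\eta}{n_k}\sum_{i=1}^{n_k}(a_i^\top w-y_i)\,a_i ,$$

each on a fresh batch. The coordinator averages the results with weights $\pi_k$. One round thus consumes $S$ samples. If $w_R$ is the global model after $R$ rounds, the quantity to be forecast is

$$\ell(R)=\mathbb E F(w_R).$$

It includes the loss on the dropped servers.

### 3.2 Problem Formulation

Let $H=\mathbb E_{\mathcal D}\,aa^\top$ and $H_{\mathcal M}=\mathbb E_{\mathcal D_{\mathcal M}}aa^\top$.

**Definition 1.** An instance has *coverage ratio* $\rho\ge1$ if $H\preceq\rho H_{\mathcal M}$. When $\mathcal M=\mathcal K$ we take $\rho=1$.

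Coverage places no restriction on the labels. The dropped servers may disagree with the retained ones arbitrarily.

**Definition 2.** An instance satisfies the *moment condition* with constant $\kappa\ge1$ up to round $r_0$ if

$$\mathbb E(a^\top w_r-y)^4\le\kappa\qquad\text{for all }r\le r_0,$$

where $(a,y)$ is a fresh sample from either $\mathcal D$ or $\mathcal D_{\mathcal M}$.

This is a fourth-moment counterpart of the usual bounded-gradient assumption. For example, it holds with $\kappa=16$ whenever the predictions stay in $[-1,1]$.

A *forecaster* knows the configuration and the parameters $R,\rho,\kappa,\epsilon$. It draws samples adaptively from any servers, may inspect them freely, and returns a number $\hat\ell$. The problem is

$$\textbf{(P)}\qquad \text{minimize the total number of samples subject to }\ \Pr\big(|\hat\ell-\ell(R)|\le\epsilon\big)\ge\tfrac34 .$$

The constraint must hold in every dimension, for every instance that has coverage ratio $\rho$ and satisfies the moment condition with constant $\kappa$ up to round $R$. We write $m^*(R,\rho,\kappa,\epsilon)$ for the optimal value.

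## 4 Forecasting by Twin Pilot Runs

In this section and in Appendices A–D, $C$ denotes a constant that depends only on $h$ and may change from line to line.

### 4.1 Modeling the Loss Curve

A *twin run* with coupling $s\in[0,1]$ keeps two models $\tilde w_r,\tilde w_r'$, both starting at zero. At step $r$ the retained servers draw the samples of one round. Independently, the coordinator draws $(\xi_r,\xi_r')\in\{0,1\}^2$ with

$$\Pr(1,1)=\Pr(0,0)=s/2,\qquad \Pr(1,0)=\Pr(0,1)=(1-s)/2 .$$

The first model undergoes a FedAvg round on these samples if $\xi_r=1$, and the second does if $\xi_r'=1$. Each model on its own is FedAvg with randomly skipped rounds. For $s=1$ the two coincide, and for $s=0$ they never train on the same sample.

Using a fresh test sample $(a_r,y_r)\sim\mathcal D$, define

$$Y_r(s)=\tfrac12(a_r^\top\tilde w_r-y_r)(a_r^\top\tilde w_r'-y_r),\qquad G(z,s)=\sum_{r\ge0}e^{-2z}\frac{(2z)^r}{r!}\,\mathbb EY_r(s).$$

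The first lemma describes $G$ at complex times.

**Lemma 1.** *Suppose the instance has coverage ratio $\rho$. Then $G$ extends to an entire function $G(z,s)=\sum_{j\ge0}s^jG_j(z)$. The integrals $I_j(z)=\int_0^zG_j$ satisfy*

$$|I_j(z)|\le C\rho\,|z|\Big(\frac{3}{4\cos\theta}\Big)^j\qquad\text{for }\ \theta=\arg z\in(-\pi/2,\pi/2).\tag{1}$$

*Proof:* See Appendix A.

The term $G_j$ collects the effect of $j$ rounds shared by the two models. Bound (1) controls the sum over $j$ only in a sector, but it controls each term in the whole right half-plane. This is why we separate the terms before extrapolating. Only a few of them are needed.

**Lemma 2.** *Suppose the instance has coverage ratio $\rho$. For all integers $R\ge1$ and $J\ge0$, we have $\ell(R)\le C\rho$ and*

$$\Big|\ell(R)-\sum_{j=0}^JG_j(R)\Big|\le C\rho\big((4/5)^J+R^{-1/2}\big).$$

*Proof:* See Appendix B.

### 4.2 Sample-based Pre-training

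For $0<x\le N$, a twin run of $4N$ steps provides the statistic

$$\hat I(x,s)=\sum_{r<4N}\omega_r(x)Y_r(s),\qquad \omega_r(x)=\tfrac12\Pr\big(\mathrm{Poisson}(2x)>r\big).\tag{2}$$

Repeating the run many times to reduce its variance would use up the saving we seek. The next lemma shows that one run is enough.

**Lemma 3.** *Suppose the instance has coverage ratio $\rho$ and satisfies the moment condition with constant $\kappa$ up to round $4N$. Then, for $0<x\le N$ and $s\in[0,1]$,*

$$\mathbb E\Big|\hat I(x,s)-\sum_{j\ge0}s^jI_j(x)\Big|\le C\rho\sqrt\kappa\,N^{3/4}.$$

*Proof:* See Appendix C.

### 4.3 Forecasting Algorithm

We extrapolate in time by classical rational interpolation [17]. Given $R\ge N$ and an integer $L\ge1$, set $x_i=iN/L$ for $1\le i\le L$. Let $\zeta(z)=1-z/R$ and $\zeta_i=\zeta(x_i)$, and define

$$\Psi(\zeta)=\prod_{i=1}^L\frac{\zeta-\zeta_i}{1-\zeta_i\zeta},\qquad \phi_i(z)=\frac{\Psi(\zeta(z))}{\Psi'(\zeta_i)\,(\zeta(z)-\zeta_i)}.$$

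**Lemma 4.** *Suppose $g$ is analytic with $|g|\le M$ on the disk $|z-R|<R$. Then, for $|z-R|\le R/2$,*

$$|\phi_i(z)|\le9^L,\qquad \Big|g(z)-\sum_{i=1}^Lg(x_i)\phi_i(z)\Big|\le2M\exp\Big(-\frac{LN}{12R}\Big).$$

*Proof:* See Appendix D.

> **Algorithm 1: Twin-Run Forecasting**
>
> **Input:** a configuration and positive integers $R,N,J$.
>
> 1. Set $L=\lceil12JR/N\rceil$, and $s_l=\frac{l}{2J}N^{-1/(16J)}$ for $0\le l\le2J$.
> 2. Perform a twin run of $4N$ steps for each $s_l$. All runs use the same training and test samples.
> 3. For each $i\le L$, interpolate the values $\hat I(x_i,s_l)$ by a polynomial in $s$ of degree at most $2J$. Let $\hat I_j(x_i)$ be its coefficient of $s^j$.
> 4. For $0\le j\le J$, form $\hat g_j(z)=\frac1R\sum_i(x_i/R)^j\,\hat I_j(x_i)\,\phi_i(z)$.
> 5. **Return** $\hat\ell=\sum_{j=0}^J\big(R\hat g_j'(R)-j\hat g_j(R)\big)$.

**Theorem 1.** *Suppose the following hold: (1) the model is that of Section 3.1; (2) the instance has coverage ratio $\rho$; (3) the moment condition holds up to round $4N$ with $\kappa\le N^{1/4}$. If $J\ge1$ and*

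$$N\le R\le\frac{N\ln N}{1200\,J},$$

*then Algorithm 1 satisfies*

$$\mathbb E|\hat\ell-\ell(R)|\le C\rho\,(4/5)^J,$$

*where $C$ depends only on $h=\eta E$.*

*Proof:* See Appendix D.

For any $R\ge N$, take the largest admissible $J$, or return $0$ if there is none. By Theorem 1 and Lemma 2, the error is at most $C\rho N^{-N/(6000R)}$.

The pilot uses $4N$ rounds, $4N(S+1)$ samples and $4J+2$ model copies. The dropped servers only evaluate residuals on test samples. For fixed $\rho$ and target error, $J$ is a constant, so the logarithmic saving applies to computation and communication as well as to data.

## 5 Optimal Pilot Cost

### 5.1 Impact of Server Dropping

Dropping can make a forecast harder for the following reason. The features of a dropped server may amplify a change in the model that is almost invisible on the retained data. The next theorem shows that the resulting cost grows like $\log\rho$.

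**Theorem 2.** *Fix a configuration. There are $\epsilon_0>0$ and $R_0$, depending only on it, such that the following holds. If $R\ge R_0$, $\epsilon\le\epsilon_0$, $\kappa\ge16$ and $\rho/\epsilon\le R^{1/4}$, with $\rho=1$ when no server is dropped, then*

$$m^*(R,\rho,\kappa,\epsilon)\ge\frac{hR\,\ln(\rho/\epsilon)}{300\,\ln R}.$$

*Proof:* See Appendix E.

Combining the two bounds solves problem (P).

**Theorem 3.** *Fix a configuration. Let $R$ be sufficiently large and $\epsilon$ sufficiently small, in terms of the configuration only. Suppose $16\le\kappa\le R^{1/8}$ and $\rho/\epsilon\le R^{c_0}$, where $c_0=10^{-5}$ and $\rho=1$ when no server is dropped. Then*

$$m^*(R,\rho,\kappa,\epsilon)=\Theta\Big(\frac{R\,\ln(\rho/\epsilon)}{\ln R}\Big),$$

*with constants that depend only on the configuration.*

*Proof:* The lower bound is Theorem 2. For the upper bound, choose the least $J\ge1$ with $C\rho(4/5)^J\le\epsilon/4$. Then $J\le4.5\ln(\rho/\epsilon)+O(1)$. Set $N=\lceil2400JR/\ln R\rceil$. For large $R$ we have $\sqrt R\le N\le R/4$. Hence $\kappa\le N^{1/4}$ and $R\le N\ln N/(1200J)$, and the moment condition covers round $4N$. Theorem 1 and Markov's inequality finish the proof. ∎

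When $\rho$ is a positive power of $R$, Theorem 2 requires order $R$ samples, as training itself does. The same happens without the moment condition.

**Proposition 1.** *Fix a configuration and let $hR\ge8$. If the moment condition is removed from (P), then even for $\rho=1$ and $\epsilon=1/20$ at least $hR/8$ samples are necessary.*

*Proof:* Let $d=1$ and $q=4/(hR)$, and let all servers be identical. In the first instance every sample is $(\sqrt q,1)$, so $\ell(R)\le e^{-8}/2$. In the second, each sample is replaced by $(1,0)$ with probability $q$. There

$$F(w)=\tfrac12\big[(1-q)(\sqrt q\,w-1)^2+qw^2\big]\ge\tfrac16\qquad\text{for all }w.$$

A valid forecaster distinguishes the two instances, which requires total variation distance at least $1/2$. With $m$ samples, that distance is at most $mq$. ∎

### 5.2 Parameter Optimization

As in [1], let each configuration $\gamma$ have a known round duration $t_\gamma$. By a deadline $\mathcal T$ it completes $R_\gamma=\lfloor\mathcal T/t_\gamma\rfloor$ rounds. Assume that drawing a sample, and processing or sending one model copy, take bounded time at every server.

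**Corollary 1.** *Fix the servers' speeds, a finite list $\mathcal C$ of configurations, and $\rho,\kappa,\epsilon$. Suppose each $\gamma\in\mathcal C$ has coverage ratio $\rho$ and satisfies the moment condition with constant $\kappa$ up to round $R_\gamma$. For all large $\mathcal T$, pilots of total duration $O(\mathcal T/\log\mathcal T)$ select a configuration $\hat\gamma$ with*

$$\mathbb E\,\ell_{\hat\gamma}(R_{\hat\gamma})\le\min_{\gamma\in\mathcal C}\ell_\gamma(R_\gamma)+\epsilon ,$$

*uniformly over the data distributions.*

*Proof:* Run Algorithm 1 for each $\gamma$, with a constant $J$ that makes the expected error at most $\epsilon/(2|\mathcal C|)$ and with $N$ as in the proof of Theorem 3. Select the smallest forecast. The excess loss is at most twice the sum of the errors. Each pilot has $O(\mathcal T/\log\mathcal T)$ steps of bounded duration. ∎

## 6 Conclusion

For synchronous FedAvg on least squares with bounded data and bounded fourth moments of the residuals, a pilot can be shorter than training by a factor of order $\log R/\log(\rho/\epsilon)$. In the parameter range of Theorem 3, no larger saving is possible. Pre-training can therefore predict the effect of dropping a server well in advance if the retained servers cover its features. In the worst case it cannot do so if they cover them poorly.

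These are worst-case scaling results. The hard instances have dimension of order $R$, the constants are large, and the upper and lower bounds differ by a factor that depends on the configuration. We report no experiments. Nothing is claimed for non-quadratic losses, decaying step sizes or asynchronous coordination.

## Appendix A: Proof of Lemma 1

**One round as a random affine map.** Run one round from $x\in\mathbb R^d$ with every label multiplied by $\tau\in\mathbb R$. The result is $x-(Ax-\tau b)$, where the random pair $(A,b)$ does not depend on $(x,\tau)$. Let

$$H_k=\mathbb E_{\mathcal D_k}aa^\top,\qquad B_k=I-\eta H_k,\qquad T_k=\eta\sum_{j<E}B_k^j .$$

Independence of the batches gives

$$\bar A:=\mathbb EA=\sum_k\pi_k(I-B_k^E),\qquad \bar b:=\mathbb Eb=\sum_k\pi_kT_k\,\mathbb E_{\mathcal D_k}[ya],$$

with sums over $\mathcal M$. We record four facts.

*(a) Mean.* On $[0,1]$ the function $\lambda\mapsto1-(1-\eta\lambda)^E$ is concave, vanishes at $0$, and is at most $\min(1,h\lambda)$. Hence

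$$(1-e^{-h})H_{\mathcal M}\preceq\bar A\preceq hH_{\mathcal M},\qquad \bar A\preceq I.\tag{3}$$

*(b) Noise.* Start server $k$ from $u$ with zero labels. Its iterates satisfy $u_{j+1}=(I-\eta\hat H_j)u_j$, where the batch matrices obey $0\preceq\hat H_j\preceq I$. Thus

$$\|u_{j+1}\|^2\le\|u_j\|^2-\eta\,u_j^\top\hat H_ju_j .$$

By Jensen's inequality, $\mathbb E\,u_j^\top\hat H_ju_j\ge u^\top H_kB_k^{2j}u$. For $\lambda\in[0,1]$,

$$\lambda\sum_{j<E}(1-\lambda)^{2j}=\frac{1-(1-\lambda)^{2E}}{2-\lambda}\ge\frac{1-(1-\lambda)^E}{2}.$$

Therefore $\mathbb E\|u_E\|^2\le\|u\|^2-\frac12u^\top(I-B_k^E)u$. Averaging over servers and using convexity gives $\mathbb E\|u-Au\|^2\le\|u\|^2-\frac12u^\top\bar Au$. Expanding the square,

$$\mathbb E\|Au\|^2\le\tfrac32\,u^\top\bar Au.\tag{4}$$

*(c) Fixed point.* We have $T_kH_k=I-B_k^E$ and $0\preceq T_k\preceq hI$, and these matrices commute. Since $|y|\le1$,

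$$\big|x^\top T_k\mathbb E_{\mathcal D_k}[ya]\big|^2\le x^\top T_kH_kT_kx\le h\,x^\top(I-B_k^E)x .$$

Averaging gives $|\bar b^\top x|^2\le h\,x^\top\bar Ax$ for all $x$. So $\bar b$ is orthogonal to the kernel of $\bar A$, and there is $w^*$ with

$$\bar Aw^*=\bar b,\qquad w^{*\top}\bar Aw^*\le h.\tag{5}$$

*(d) Pathwise bounds.* Let $\langle\cdot\rangle_k$ be the uniform average over the samples of server $k$ in the round, and let $\langle\cdot\rangle=\sum_k\pi_k\langle\cdot\rangle_k$. Write $\varrho=a^\top x-\tau y$ for a sample's residual at the starting point.

At each step, the displacement $\delta_j$ of a local iterate from $x$ is multiplied by $I-\eta\hat H_j$ and shifted by $-\eta$ times the batch average of $\varrho a$. Hence $\|\delta_j\|\le h\langle|\varrho|\rangle_k$. Also, $Ax-\tau b=h\langle(\varrho+a^\top\delta_j)a\rangle$, where $j$ is the step at which the sample is used. It follows that, for every $q\in\mathbb R^d$,

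$$\|Ax-\tau b\|\le h\langle|\varrho|\rangle,\qquad |q^\top(Ax-\tau b)|\le h(1+h)\,\langle\varrho^2\rangle^{1/2}\langle(a^\top q)^2\rangle^{1/2}.\tag{6}$$

In particular $\|b\|\le h$. Since $I-A$ is an average of products of contractions, a model that has undergone $r$ rounds has norm at most $hr$.

**Homogeneous coordinates.** Let $v=(u,\tau)$ represent the pair $(x,\tau)$ with $x=u+\tau w^*$. A round maps $v$ to $v-\mathbf Av$, where $\mathbf Av=(Ax-\tau b,0)$. By (5), $\bar{\mathbf A}:=\mathbb E\mathbf A=\mathrm{diag}(\bar A,0)$. The initial state is $v_0=(-w^*,1)$.

Define a symmetric matrix $Q$ and a seminorm, also for complex vectors, by

$$v^\top Qv'=\tfrac12\mathbb E_{\mathcal D}(a^\top x-\tau y)(a^\top x'-\tau'y),\qquad \|v\|_*^2=\bar u^\top\bar Au+|\tau|^2 .$$

Coverage and (3)–(6) give

$$|v^\top Qv'|\le C\rho\|v\|_*\|v'\|_*,\qquad \mathbb E\|\mathbf Av\|^2\le\begin{cases}C\|v\|_*^2&\text{always},\\ \frac32\|v\|_*^2&\text{if }\tau=0.\end{cases}\tag{7}$$

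For complex $v$, the second bound follows by treating real and imaginary parts separately.

**The expansion.** The states of a twin run satisfy $v_{r+1}=(I-\xi_r\mathbf A_r)v_r$ and $v_{r+1}'=(I-\xi_r'\mathbf A_r)v_r'$. So $X_r=\mathbb E\,v_rv_r'^\top$ obeys $X_{r+1}=(I-\frac12\mathcal L_s)X_r$, where

$$\mathcal L_sX=\bar{\mathbf A}X+X\bar{\mathbf A}-s\,\mathbb E[\mathbf AX\mathbf A^\top].$$

Since $\mathbb EY_r(s)=\mathrm{tr}(QX_r)$, we obtain

$$G(z,s)=\mathrm{tr}\big(Q\,e^{-z\mathcal L_s}(v_0v_0^\top)\big),\tag{8}$$

which is entire in $(z,s)$.

Fix $|\theta|<\pi/2$ and put $U(t)=\exp(-te^{i\theta}\bar{\mathbf A})$. Iterating Duhamel's formula in (8) gives, for $t\ge0$,

$$G_j(te^{i\theta})=e^{ij\theta}\int_{t_0+\dots+t_j=t}\mathbb E\,V_j^\top QV_j\;dt_1\cdots dt_j .$$

Here all $t_l\ge0$, $V_0=U(t_0)v_0$, and $V_l=U(t_l)\mathbf A^{(l)}V_{l-1}$ with independent copies $\mathbf A^{(l)}$ of $\mathbf A$. For $j=0$ there is no integral. By (7),

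$$|I_j(z)|\le C\rho\int_0^{|z|}dt_0\int_{[0,\infty)^j}\mathbb E\|V_j\|_*^2\;dt_1\cdots dt_j .$$

If $v$ has last coordinate zero, diagonalizing $\bar A$ gives

$$\int_0^\infty\|U(t)v\|_*^2\,dt\le\frac{\|v\|^2}{2\cos\theta}.$$

Every vector $\mathbf A^{(l)}V_{l-1}$, and hence every $V_l$ with $l\ge1$, has last coordinate zero. Integrate successively over $t_j,\dots,t_1$ and use (7). Each integration contributes a factor $3/(4\cos\theta)$, except the one over $t_1$, which contributes $C/\cos\theta$. Finally, $\|V_0\|_*^2\le1+h$ by (5). This proves (1). ∎

## Appendix B: Proof of Lemma 2

Write $\Gamma(z)=G(z,1)$. The map $I-\mathcal L_1$ advances the second moment of ordinary FedAvg by one round. So (8) gives

$$e^z\Gamma(z)=\sum_{r\ge0}\ell(r)\frac{z^r}{r!}.$$

We recover $\ell(R)$ from $\Gamma$ by the de-Poissonization method of [18].

**Inside a sector.** If $|\arg z|\le1/10$, then $3/(4\cos\theta)\le4/5$ on the disk of radius $|z|/10$ about $z$. Cauchy's estimate and (1) give

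$$|G_j(z)|\le C\rho\,(4/5)^j.\tag{9}$$

Hence $|\Gamma(z)|\le C\rho$ in this sector, and $|\Gamma'(z)|\le C\rho/|z|$ for $|\arg z|\le1/20$.

**In the whole plane.** Put $P=I-A$. The triple $(\mathbb Ew_rw_r^\top,\ \mathbb Ew_r,\ 1)$ evolves by a block triangular linear map $\mathcal R$. Use the Frobenius norm on the first component. The off-diagonal blocks have norm at most $C$, because $\|P\|\le1$ and $\|b\|\le h$.

The diagonal blocks are $\mathbb E[P\otimes P]$, $I-\bar A$ and $1$. With $\hat H_k$ a batch matrix of server $k$,

$$\mathbb E[P\otimes P]=\sum_{k\ne l}\pi_k\pi_l\,B_k^E\otimes B_l^E+\sum_k\pi_k^2\Big(\mathbb E\big[(I-\eta\hat H_k)\otimes(I-\eta\hat H_k)\big]\Big)^E .$$

So all three diagonal blocks are symmetric with spectrum in $[0,1]$. The Duhamel expansion of $e^{z\mathcal R}$ about its diagonal part ends after two off-diagonal factors. Moreover, $\ell(r)$ is a linear functional of the triple with norm at most $2$, and the initial triple is $(0,0,1)$. Therefore

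$$|e^z\Gamma(z)|\le C(1+|z|)^2\max(1,e^{\mathrm{Re}\,z}).\tag{10}$$

**Inversion.** Cauchy's formula reads

$$\ell(R)=\frac{R!}{2\pi R^R}\int_{-\pi}^\pi\Gamma(Re^{i\varphi})\exp(Re^{i\varphi}-iR\varphi)\,d\varphi .$$

The right side equals $1$ if $\Gamma$ is replaced by $1$. Since $R!\le3\sqrt R\,(R/e)^R$,

$$|\ell(R)-\Gamma(R)|\le\sqrt R\int_{-\pi}^\pi|\Gamma(Re^{i\varphi})-\Gamma(R)|\,e^{-R(1-\cos\varphi)}\,d\varphi .$$

For $|\varphi|\le1/20$, the difference is at most $C\rho|\varphi|$, and this range contributes $C\rho R^{-1/2}$. By (10), the remaining range contributes at most $C\rho R^{5/2}e^{-R(1-\cos(1/20))}$. Thus $|\ell(R)-\Gamma(R)|\le C\rho R^{-1/2}$. Together with (9), this proves both claims. ∎

## Appendix C: Proof of Lemma 3

Fix $x$ and $s$, and write $\omega_r=\omega_r(x)\in[0,1/2]$. Each twin model is a FedAvg model after an independent random number of rounds. So the moment condition applies to both models at all steps $r\le4N$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

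**Truncation and test noise.** Integrating the definition of $G$ gives

$$\sum_js^jI_j(x)=\sum_{r\ge0}\omega_r\,\mathbb EY_r(s).$$

For $r\ge4N$, Chernoff's bound gives $\omega_r\le e^{2N}2^{-r}\le(\sqrt e/2)^r$. Also $|Y_r|\le(1+hr)^2$. The terms omitted from (2) therefore total at most $C$.

Put $Z=\sum_{r<4N}\omega_r\,v_r^\top Qv_r'$. Given the trajectories, the $Y_r$ are independent with means $v_r^\top Qv_r'$, and $\mathbb EY_r^2\le\kappa/4$. Hence $\mathbb E|\hat I-Z|\le\sqrt{\kappa N}$. It remains to bound $\mathbb E|Z-\mathbb EZ|$.

**An energy estimate.** Let $\mathcal F_i$ be generated by the training samples and coins of the steps before $i$. Identify $u\in\mathbb R^d$ with $(u,0)$. Consider the recursion

$$u_{i+1}=(I-\xi_iA_i)u_i+\bar Aq_i,\tag{11}$$

where $q_i$ is bounded and $\mathcal F_i$-measurable. By (3) and (4),

$$\begin{aligned}\mathbb E\big[\|u_{i+1}\|^2\mid\mathcal F_i\big]&\le\|u_i\|^2-\tfrac14\|u_i\|_*^2+2\|u_i\|_*\|q_i\|_*+\|q_i\|_*^2\\&\le\|u_i\|^2-\tfrac18\|u_i\|_*^2+9\|q_i\|_*^2 .\end{aligned}$$

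Summing over $i$,

$$\sum_i\mathbb E\|u_i\|_*^2\le8\|u_0\|^2+72\sum_i\mathbb E\|q_i\|_*^2.\tag{12}$$

The same holds with $\xi_i'$ in place of $\xi_i$.

**Martingale decomposition.** For a twin run started at step $i$ from $(v,v')$, the expectation of $\sum_{i\le r<4N}\omega_rv_r^\top Qv_r'$ is bilinear in $(v,v')$. Write it as $v^\top W_iv'$, where the matrix $W_i$ is deterministic and $W_{4N}=0$. By (7), Cauchy–Schwarz, and (12) with $q_i=0$,

$$|u^\top W_iu'|\le C\rho\|u\|\|u'\|\qquad(u,u'\in\mathbb R^d).\tag{13}$$

Write $v_{i+1}=\mu_i+\nu_i$ with $\mu_i=\mathbb E[v_{i+1}\mid\mathcal F_i]$, and similarly $v'_{i+1}=\mu_i'+\nu_i'$. The innovations $\nu_i,\nu_i'$ have last coordinate zero. Let $q_i$ and $q_i'$ be the first $d$ coordinates of $W_{i+1}\mu_i'$ and $W_{i+1}^\top\mu_i$, respectively. The Doob martingale of $Z$ has increments

$$D_i=\nu_i^\top q_i+\nu_i'^\top q_i'+\Big(\nu_i^\top W_{i+1}\nu_i'-\mathbb E[\nu_i^\top W_{i+1}\nu_i'\mid\mathcal F_i]\Big).$$

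**Bounding the $q_i$.** Solve (11) with these $q_i$ and $u_0=0$. The input $\bar Aq_i$ enters at step $i+1$. From then on, it and $v'_{i+1}$ evolve together as a twin run. By linearity and the definition of $W_{i+1}$,

$$\mathbb E\sum_{r<4N}\omega_r\,u_r^\top Qv_r'=\sum_i\mathbb E\big[(\bar Aq_i)^\top W_{i+1}v_{i+1}'\big]=\sum_i\mathbb E\|q_i\|_*^2=:\Sigma .$$

By (3), (5) and the moment condition, $\mathbb E\|v_r'\|_*^2\le C\sqrt\kappa$. So (7) and (12) bound the left side by $C\rho\,\Sigma^{1/2}(\sqrt\kappa N)^{1/2}$. Consequently

$$\Sigma\le C\rho^2\sqrt\kappa\,N.\tag{14}$$

By symmetry, the same bound holds for the $q_i'$.

**Bounding the increments.** The vector $\nu_i$ is the conditionally centered version of $-\xi_i\mathbf A_iv_i$. Centering at most doubles an $L^p$ norm. The samples of step $i$ are independent of $q_i$ and $v_i$. Thus, in (6),

$$\mathbb E\langle\varrho^2\rangle^2\le\kappa,\qquad \mathbb E\langle(a^\top q_i)^2\rangle=\mathbb E\,q_i^\top H_{\mathcal M}q_i\le C\,\mathbb E\|q_i\|_*^2 .$$

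Hölder's inequality and (13) now give

$$\|\nu_i^\top q_i\|_{4/3}\le C\kappa^{1/4}\big(\mathbb E\|q_i\|_*^2\big)^{1/2},\qquad \|\nu_i^\top W_{i+1}\nu_i'\|_2\le C\rho\sqrt\kappa ,$$

and likewise for $\nu_i'^\top q_i'$. By concavity and (14),

$$\sum_i\mathbb E|D_i|^{4/3}\le C\kappa^{1/3}N^{1/3}\big(\rho^2\sqrt\kappa N\big)^{2/3}+CN(\rho\sqrt\kappa)^{4/3}\le CN(\rho\sqrt\kappa)^{4/3}.$$

The von Bahr–Esseen inequality [19] states that martingale differences satisfy $\mathbb E|\sum_iD_i|^p\le2\sum_i\mathbb E|D_i|^p$ for $1\le p\le2$. With $p=4/3$ it yields $\mathbb E|Z-\mathbb EZ|\le C\rho\sqrt\kappa N^{3/4}$. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Regard $g$ as a function of $\zeta$ on the unit disk, and let $|\zeta|\le1/2$. The residue theorem gives

$$g(\zeta)-\sum_ig(\zeta_i)\frac{\Psi(\zeta)}{\Psi'(\zeta_i)(\zeta-\zeta_i)}=\frac{\Psi(\zeta)}{2\pi i}\oint\frac{g(\xi)\,d\xi}{\Psi(\xi)(\xi-\zeta)} .$$

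Let the contour approach the unit circle, where $|\Psi|=1$. The right side is then bounded by $2M|\Psi(\zeta)|$. Each factor of $\Psi$ satisfies

$$1-\Big|\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}\Big|^2=\frac{(1-\zeta_i^2)(1-|\zeta|^2)}{|1-\zeta_i\zeta|^2}\ge\frac{1-\zeta_i}{3}.$$

Since $\sum_i(1-\zeta_i)\ge LN/(2R)$, we get $|\Psi(\zeta)|\le\exp(-LN/(12R))$. This proves the second claim.

For the first, note that $|\Psi(\zeta)/(\zeta-\zeta_i)|\le2$. Using $1-\zeta_i\zeta_l\le(1-\zeta_i)+(1-\zeta_l)$,

$$|\Psi'(\zeta_i)|\ge\prod_{l\ne i}\frac{|i-l|}{i+l}=\frac{2\,(i!)^2(L-i)!}{(L+i)!}\ge2\cdot3^{-(L+i)}\ge2\cdot9^{-L}.$$

Hence $|\phi_i|\le9^L$. ∎

**Proof of Theorem 1.** *Separating the orders.* Put $s_*=N^{-1/(16J)}$, so that $s_*^{2J}=N^{-1/8}$. By (1), $|I_j(x_i)|\le C\rho N(3/4)^j$. Lemma 3 and $\kappa\le N^{1/4}$ therefore give, at every node,

$$\mathbb E\Big|\hat I(x_i,s_l)-\sum_{j\le2J}s_l^jI_j(x_i)\Big|\le C\rho N^{7/8}.$$

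Let $n=2J$. For the nodes $0,1/n,\dots,1$, the absolute coefficients of the $l$th Lagrange basis polynomial sum to at most $2^nn^n/(l!(n-l)!)$. The total over $l$ is at most $(4e)^n\le120^J$. Rescaling the nodes by $s_*$ multiplies the coefficient of $s^j$ by $s_*^{-j}$, which is at most $N^{1/16}$ for $j\le J$. Thus

$$\mathbb E|\hat I_j(x_i)-I_j(x_i)|\le C\rho\,120^JN^{15/16}\qquad(j\le J).\tag{15}$$

*Extrapolating each order.* Define $g_j(z)=(z/R)^jI_j(z)/R$. On the disk $|z-R|<R$ we have $|z|<2R\cos(\arg z)$. The factor $(z/R)^j$ therefore cancels the growth in (1) near the imaginary axis, and

$$|g_j(z)|\le C\rho\,(3/2)^j\qquad\text{on this disk.}$$

Direct differentiation gives $G_j(R)=Rg_j'(R)-jg_j(R)$.

By Lemma 4, (15) and the choice of $L$,

$$\mathbb E\sup_{|z-R|\le R/2}|\hat g_j(z)-g_j(z)|\le C\rho\Big((3/2)^je^{-J}+L\,9^L\,120^JN^{-1/16}\Big).$$

By Cauchy's estimate, the error in the $j$th summand of $\hat\ell$ is at most $j+2$ times this supremum.

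*Summing the errors.* The first terms sum over $j\le J$ to at most $C\rho(4/5)^J$. Since $J\le L/12$ and $\ln9+\frac1{12}\ln120<3$, the second terms sum to at most $C\rho\,e^{3L}N^{-1/16}$. The hypothesis on $R$ gives $L\le1+(\ln N)/100$, so this is at most $C\rho N^{-1/32}$.

Finally, $R^{-1/2}\le N^{-1/32}\le(4/5)^J$, because $J\le(\ln N)/1200$. Lemma 2 completes the proof. ∎

## Appendix E: Proof of Theorem 2

We construct two priors on instances. Their samples are almost indistinguishable, but their losses at round $R$ are separated. All $O(\cdot)$ and $o(\cdot)$ terms below depend only on the configuration.

**Step 1: A signed density.** For $\alpha\ge1$ and $\mathrm{Re}\,z>0$, let

$$f_0(z)=\frac{z^6}{(1+z)^7}\,e^{-\alpha/z},\qquad f(z)=e^{-z}f_0(z).$$

Each derivative of $f_0$ of order at most three is a bounded linear combination of terms $\alpha^jz^p(1+z)^{-q}e^{-\alpha/z}$ with $j\le3$, $0\le p\le6$ and $q\ge7$. Each such term is at most $\alpha^3/|1+z|$ in modulus.

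By the Paley–Wiener theorem for the Hardy space $H^2$ of the half-plane, $f_0$ is the Laplace transform of a real function $\sigma_0$ on $[0,\infty)$. Moreover, $(1+x)^3\sigma_0$ has $L^2$ norm at most an absolute constant times $\alpha^3$. Put $\sigma(x)=\sigma_0(x-1)$ on $[1,\infty)$. Cauchy–Schwarz gives an absolute constant $C_1\ge1$ such that

$$\int e^{-zx}\sigma(x)\,dx=f(z),\qquad \int x^2|\sigma(x)|\,dx\le Z_\alpha:=C_1\alpha^3 .$$

Also $\int\sigma=f(0+)=0$. Logarithmic differentiation shows that $f$ increases on $(0,1]$ and that $f'(1)=(\alpha+\frac32)f(1)$.

If no server is dropped, set $\beta=p^\circ=1$. Otherwise set $\beta=\sqrt{\rho/2}$, and let $p^\circ$ be the total weight of the dropped servers. Choose $\alpha$ so that

$$\Delta:=\frac{\beta f(1)}{Z_\alpha}=\frac{12\epsilon}{p^\circ}.\tag{16}$$

This equation reads $\alpha^3e^\alpha=c_1p^\circ\beta/\epsilon$ for an absolute constant $c_1\in(0,1)$. For small $\epsilon_0$ it has a solution $\alpha\ge1$, we have $\Delta\le1/2$, and

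$$\tfrac16\ln(\rho/\epsilon)\le\alpha\le\ln(\rho/\epsilon).\tag{17}$$

**Step 2: The priors.** Define two laws, $+$ and $-$, for a pair $(x,\varsigma)\in[1,\infty)\times\{-1,1\}$. With sub-probability density $|\sigma|/Z_\alpha$, draw $x$ and set $\varsigma=\pm\,\mathrm{sign}\,\sigma(x)$. With the remaining probability, set $x=1$ and draw $\varsigma$ uniformly.

The law of $x$ is the same in both cases, with $\mathbb Ex^2\le2$ and $\bar x:=\mathbb Ex\in[1,\sqrt2]$. For bounded $\varphi$,

$$\mathbb E_\pm[\varsigma\,\varphi(x)]=\pm\frac1{Z_\alpha}\int\varphi\,\sigma.\tag{18}$$

Our retained data are one-hot, with one fixed label per coordinate. Consider a coordinate of probability $q$. One round multiplies its residual by a random factor $M\in[0,1]$ with mean $(1-\eta q)^E$. The function $\psi(q)=\mathbb EM^2$ is a polynomial determined by the configuration, and

$$(1-\eta q)^{2E}\le\psi(q)\le e^{-hq}.$$

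So $\vartheta=-\psi'(0)$ lies in $[h,2h]$, and uniformly for $q\in[0,1]$,

$$|\psi(q)^R-e^{-\vartheta Rq}|\le O(Rq^2)\,e^{-h(R-1)q}=O(1/R).\tag{19}$$

Set $\Lambda=\vartheta R$ if no server is dropped, and $\Lambda=hR$ otherwise. Let $d=\lfloor\Lambda/\bar x\rfloor$. Draw $d$ independent pairs $(x_i,\varsigma_i)$ from the chosen law, and put $q_i=x_i/\sum_lx_l$. Every retained server produces the $i$th unit vector with probability $q_i$. The labels and the dropped servers are as follows.

- *No dropping.* Coordinate $i$ has label $y_i=(1+\varsigma_i)/2$.
- *Dropping.* Coordinate $i$ has label $y_i=\varsigma_i$. Every dropped server always produces $(a^\circ,1)$, where $a^\circ=(\beta/d)(1,\dots,1)$. For large $R$ we have $\|a^\circ\|\le1$.

**Step 3: The samples do not reveal the prior.** Let $\lambda=\alpha/(6\ln d)$, which is at most $1$ by (17). Give the forecaster independent counts $j_i\sim\mathrm{Poisson}(\lambda x_i)$, together with $\varsigma_i$ whenever $j_i\ge1$.

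The total count is Poisson with mean at least $\lambda d\to\infty$. So with probability $1-o(1)$ it is at least $m=\lfloor\lambda d/2\rfloor$. In random order, these observations provide $m$ independent samples from the retained servers. The dropped servers reveal nothing further.

Define

$$\gamma_j=\int e^{-\lambda x}\frac{(\lambda x)^j}{j!}\,\sigma(x)\,dx .$$

By (18), the total variation distance between the two laws of one coordinate's observation is $\sum_{j\ge1}|\gamma_j|/Z_\alpha$. For $|\xi|<1$,

$$\Big|\sum_j\gamma_j\xi^j\Big|=\big|f(\lambda(1-\xi))\big|\le e^{-\alpha/(2\lambda)}=d^{-3},$$

because $\mathrm{Re}\,\frac1{1-\xi}\ge\frac12$. Hence $|\gamma_j|\le d^{-3}$ for every $j$. Also

$$\sum_{j>d}\frac{|\gamma_j|}{Z_\alpha}\le\Pr(j_1>d)\le\frac{\mathbb Ej_1^2}{d^2}\le\frac4{d^2}.$$

The coordinates are independent, so the full observations are within total variation distance $5/d$.

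**Step 4: The instances are admissible and their losses differ.** By Chebyshev's and Hoeffding's inequalities, the following hold with probability $1-o(1)$ under either prior.

- We have $|\sum_ix_i/(d\bar x)-1|\le d^{-1/3}$.
- The empirical means of $\varsigma e^{-xr/R}$ for $0\le r\le R$, of $xe^{-\vartheta Rx/\Lambda}$, and of $\varsigma xe^{-\vartheta Rx/\Lambda}$ are all within $d^{-1/3}$ of their expectations.

Work on this event. Then $\Lambda q_i=x_i(1+O(d^{-1/3}))$ uniformly in $i$. Note that $\rho d^{-1/3}=o(\epsilon)$, since $\rho/\epsilon\le R^{1/4}$. Residuals on retained samples always lie in $[-1,1]$.

*No dropping.* Coverage and the moment condition are immediate. By (18) and (19),

$$\ell(R)=\frac12\sum_iq_iy_i\,\psi(q_i)^R=\frac{\mathbb E[xe^{-x}]}{4\bar x}\mp\frac{f'(1)}{4\bar xZ_\alpha}+o(\epsilon).$$

By (16), the second term has magnitude at least $f(1)/(3Z_\alpha)=4\epsilon$.

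*Dropping.* Here $H_{\mathcal M}=\mathrm{diag}(q)$. Since $x_i\ge1$ and $\sum_ix_i\le2d$,

$$\sum_i\frac{(a_i^\circ)^2}{q_i}\le2\beta^2=\rho .$$

Cauchy–Schwarz gives $a^\circ a^{\circ\top}\preceq\rho H_{\mathcal M}$, so the coverage ratio is $\rho$.

Let $\Pi_r=a^{\circ\top}w_r$. Its mean over the training samples is

$$\mathbb E\Pi_r=\frac\beta d\sum_i\varsigma_i\big(1-(1-\eta q_i)^{Er}\big)=\mp\frac{\beta f(r/R)}{Z_\alpha}+O(\beta d^{-1/3})\qquad(0\le r\le R),$$

with $f(0)=0$. We used $|(1-\eta q)^{Er}-e^{-hrq}|\le q$ and (18).

Changing one training sample affects at most two coordinates of $w_r$, each by at most one. It therefore changes $\Pi_r$ by at most $2\beta/d$. There are at most $SR$ samples, so McDiarmid's inequality gives

$$\|\Pi_r-\mathbb E\Pi_r\|_4=O(\sqrt{\rho/R}).$$

As $f$ increases on $(0,1]$, it follows that $\|\Pi_r-1\|_4\le1+\Delta+o(1)\le2$ for all $r\le R$. The moment condition thus holds with $\kappa=16$.

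The retained servers' loss is $\frac12\sum_iq_i\psi(q_i)^R$. By (19), it is within $o(\epsilon)$ of a number common to both priors. The dropped servers contribute

$$\frac{p^\circ}2(1\pm\Delta)^2+o(\epsilon)=\frac{p^\circ}{2}(1+\Delta^2)\pm12\epsilon+o(\epsilon).$$

**Step 5: Conclusion.** In both cases there is a number $\ell_0$ with the following property. With probability $1-o(1)$, the instance is admissible, and $\ell(R)$ exceeds $\ell_0+3\epsilon$ under one prior and is below $\ell_0-3\epsilon$ under the other.

Suppose a forecaster solved (P) with at most $m$ samples. Comparing its output with $\ell_0$ would identify each prior with probability at least $3/4-o(1)$. This contradicts Step 3. Hence

$$m^*\ge m+1\ge\frac{\alpha d}{12\ln d}.$$

For large $R$ we have $d\ge hR/2$ and $\ln d\le2\ln R$. Together with (17), this gives

$$m^*\ge\frac{hR\ln(\rho/\epsilon)}{300\ln R}.\qquad∎$$
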